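# Lipschitz optimization without the metric: the Piyavskii–Shubert bound for all invariant metrics at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a black-box function on a finite group $G$, such as a periodic grid, the bit strings of a given length, or a permutation group. Given a metric for which the function is Lipschitz, the Piyavskii–Shubert algorithm reaches any accuracy after a number of queries bounded by a sum of packing numbers. We show that the metric need not be given. One randomized algorithm, which only compares function values, attains this bound for all left-invariant pseudo-metrics simultaneously. The price is a factor $O(\log^5|G|)$ and an absolute constant in the packing radii. We assume no convexity, doubling or commutativity. We also prove lower bounds, and extend the result to continuous domains and to noise of unknown level.

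## 1. Introduction

Throughout, $f\colon G\to\mathbb R$ is an unknown function on a known finite group $G$ with at least two elements. We want to find a near-maximizer with few evaluations, without being told in what sense $f$ is smooth. Continuous domains are treated in Section 3.4.

### 1.1 Setting: black-box optimization with an unknown metric

Write $f^\star=f(x^\star)$ for the maximum of $f$, and $\Delta=f^\star-f$ for the gap. A pseudo-metric $\rho$ is *invariant* if $\rho(zx,zy)=\rho(x,y)$ for all $x,y,z\in G$. We use the weak Lipschitz condition of Bubeck et al. [7].

**Assumption 1.1.** For some invariant pseudo-metric $\rho$, unknown to the learner, and all $x,y\in G$,
$$\Delta(y)\le\Delta(x)+\max\{\Delta(x),\rho(x,y)\}.$$

This holds when $f$ is *$\rho$-Lipschitz*, that is, when $|f(x)-f(y)|\le\rho(x,y)$. It excludes no function, since one can take $\rho(x,y)=\max_z|f(zx)-f(zy)|$. The pseudo-metric serves only to define the bound we compete with.

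**Online learning protocol.** The learner queries points one after another, using past answers and internal randomness, and recommends the best point seen. We write $T_\varepsilon$ for the number of queries until a point with $\Delta\le\varepsilon$ is queried.

**The Piyavskii–Shubert bound.** Let $X_r=\{\Delta\le r\}$ and $X_{(r,s]}=X_s\setminus X_r$. Let $\mathcal N(E,r)$ be the largest number of points of $E$ with pairwise $\rho$-distances greater than $r$. Fix $\varepsilon_0\ge\max\Delta$ and $\varepsilon\in(0,\varepsilon_0)$. Put $m=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$, $\varepsilon_k=2^{-k}\varepsilon_0$ for $k<m$, $\varepsilon_m=\varepsilon$, and
$$S_L=\sum_{k=1}^m\mathcal N\Big(X_{(\varepsilon_k,\varepsilon_{k-1}]},\frac{\varepsilon_k}{L}\Big).$$

The Piyavskii–Shubert algorithm [15, 18] queries a maximizer of $\min_i\{f(x_i)+\rho(x_i,\cdot)\}$, where the $x_i$ are its past queries. This function is at least $f^\star$ at $x^\star$, so every query after $x_i$ is at distance at least $\Delta(x_i)$ from $x_i$. Hence
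$$T_\varepsilon\le1+S_1.$$
This is the bound of Bouttier, Cesari, Ducoffe and Gerchinovitz [6, Theorem 3.5], stated there for norms. Overestimating the Lipschitz constant by a factor $L$ turns $S_1$ into $S_L$.

**Open questions.** Adaptation to unknown smoothness is discussed at the end of [6] and listed as an open direction in [3]. Known methods adapt to a constant or an exponent, relative to a given norm or hierarchical partition, or to a hidden linear subspace. But the choice of geometry can change $S_1$ exponentially (Section 3.4), and there are too many candidate geometries to try in parallel. How many evaluations does it cost not to know the metric at all?

### 1.2 Outline of the paper and main contributions

Section 2 defines an algorithm whose only input is $G$. Our results are the following.

- In Sections 3.1 and 3.2 we prove that, for an absolute constant $c$,
$$\mathbb E[T_\varepsilon]\le c\,\ln^5(2|G|)\,(1+S_{500})$$
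for every $f$, every $\varepsilon$ and every $\rho$ satisfying Assumption 1.1. The balls of $\rho$ may have any shape and any growth. The bound also holds for every monotone reparametrization of the values of $f$.
- In Section 3.3 we show that a learner who knows $\rho$ cannot do better in a minimax sense, up to the same two kinds of loss. We also show that some constant in the radii is unavoidable in the volume form of our bound.
- Sections 3.4 and 4 treat continuous domains and noisy evaluations.

The results concern the number of evaluations only. The algorithm searches exhaustively between queries and is not computationally efficient. Also, the bound of [6] needs Assumption 1.1 only at $x=x^\star$, whereas we use it at every $x$. We have not optimized the numbers $5$ and $500$. Section 5 discusses related work.

### 1.3 Recurring notation

We write
$$\ell=\ln(2|G|),\qquad \kappa=\lceil10\ell^2\rceil,\qquad J=\lfloor\log_2|G|\rfloor,\qquad \Lambda=4J(J+2).$$
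The set $\mathcal B$ consists of the $J+2$ powers of two in $[1,2|G|]$. The letter $c$ denotes absolute constants.

For $A,K\subset G$, let $AK=\{ak:a\in A,\,k\in K\}$, $K^2=KK$, and so on. We call $K$ *symmetric* if it contains the identity and $K^{-1}=K$. All closed $\rho$-balls of radius $r$ have the same cardinality $\beta(r)$. The volume analogue of $S_L$ is
$$\Psi_L=\sup_{r\ge\varepsilon}\frac{|X_r|}{\beta(r/L)}.$$

Our proofs use a quantity that involves no metric. A symmetric set $K$ is *$r$-small* if
$$\Delta(xh)\le\Delta(x)+\max\{\Delta(x),r\}\qquad\text{for all }x\in G,\ h\in K^5.$$
Let $v(r)\ge1$ be the largest size of an $r$-small set. For such a set we have $x^\star K\subset X_r$, and therefore
$$v(r)\le|X_r|,\qquad\text{while}\qquad X_sK^5\subset X_{2s}\quad\text{for all }s\ge r.\tag{1}$$
For $\varepsilon\ge0$, define
$$\Gamma(f,\varepsilon)=1+\sup_{r>\varepsilon}\frac{|X_{(\varepsilon,r]}|}{v(r/100)}.$$

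A *ranking* is a total order on $G$, best point first. It is *compatible* with $g\colon G\to\mathbb R$ if $x$ precedes $y$ whenever $g(x)>g(y)$. Superlevel sets of $g$ are then initial segments of the ranking. By default we rank by $f$ and break ties by a fixed order.

A *sample* of size $n$ from $U\subset G$ is a list $R$ of $n$ independent uniform points of $U$, sorted by the ranking. It costs at most $n$ queries. Entries of lists are counted with multiplicity, including in $|R\cap E|$.

## 2. The algorithm

The algorithm builds explicit regions that contain smaller and smaller level sets of $f$. In place of balls it uses a dictionary of subsets that depends only on $G$.

For $x\in G$, let $\pi_x$ be the permutation matrix satisfying $\pi_x\mathbf 1_E=\mathbf 1_{xE}$ for all $E\subset G$, and put
$$\Pi_x=\begin{pmatrix}0&\pi_x\\ \pi_x^\top&0\end{pmatrix}.$$
This matrix is symmetric and has eigenvalues $\pm1$. Fix $b\in\mathcal B$ and let $\eta=1/(2\sqrt b)$. To a word $w=((x_1,a_1),\dots,(x_t,a_t))$ with letters in $G\times\{-1,1\}$, associate
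$$H_w=\sum_{i=1}^ta_i(\Pi_{x_i}-\eta\,\mathrm{Id}),\qquad D_w=\frac{e^{\eta H_w}}{\operatorname{tr}e^{\eta H_w}},\qquad V_w=\{x:\operatorname{tr}(D_w\Pi_x)\ge\eta\}.$$
The dictionary $\mathcal V_b$ consists of the nonempty sets $\{z_1,\dots,z_b\}V_w$, where $z_1,\dots,z_b\in G$ and $w$ has length at most $8b\ell$.

The routine below has two steps. The first learns a small set that contains most of a level set. This is not enough, because the few points it misses could include all the maximizers. The second step recovers every point of a slightly higher level set.

> **Algorithm 1: Shrink.**
>
> **Input:** a nonempty $U\subset G$, samples $R_1,R_2,R_3$ of size $n$ from $U$, a target size $u$, and $b\in\mathcal B$. Put $\lambda=n/|U|$ and $\tau=6b\kappa$.
>
> **Learn.** Let $P$ be the first $\min\{n,\lfloor\lambda u\rfloor\}$ entries of $R_3$. For $V\in\mathcal V_b$, set
> $$\Phi(V)=\{y\in G:|P\cap yV|\ge\lambda|V|/2\}.$$
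> Let $B$ be a set $\Phi(V)$ that contains the longest possible prefix of $R_2$, with ties broken by a fixed rule.
>
> **Repair.** For $h\in G$, let $Q_h$ be the longest prefix of $R_1$ having at most $\tau$ entries $p$ with $ph\notin B$. Let $W=\{h:|Q_h|\ge2\tau\}$. For each $h\in W$ and each entry $p$ of $Q_h$, cast one vote for $ph$.
>
> **Output** the set of points with at least $2\tau$ votes.

Shrink makes no further queries, so we can run it for every target size $u_i=2^{1-i}|G|$, $0\le i\le J$, and every $b$.

> **Algorithm 2.** For $n=1,2,4,\dots$, perform the following *pass*.
>
> 1. Set $U_0=G$ and $U_1=\dots=U_J=\emptyset$.
> 2. For $j=0,\dots,J$, if $U_j\neq\emptyset$:
>    - draw three independent samples $R_1,R_2,R_3$ of size $n$ from $U_j$;
>    - for each $i\in\{j+1,\dots,J\}$ and $b\in\mathcal B$, add the output of Shrink$(U_j,R_1,R_2,R_3,u_i,b)$ to $U_i$.

A pass makes at most $3n(J+1)$ queries.

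## 3. Error bounds

We first analyze the dictionary and Shrink. We then derive the upper bounds, discuss their optimality, and pass to continuous domains.

### 3.1 Useful lemmas

The first lemma says that every five-fold product of a symmetric set contains a dictionary element. The element may have a long description, but only if it is proportionally large. This proportionality is why we need no doubling assumption.

**Lemma 3.1.** *For each $b\in\mathcal B$ we have $1\le|\mathcal V_b|\le e^{b\kappa}$. For every symmetric $K\subset G$, there are $b\in\mathcal B$ and $V\in\mathcal V_b$ with*
$$V\subset K^5\qquad\text{and}\qquad|V|\ge b|K|/4.$$

*Proof.* There are at most $(2|G|)^{8b\ell+1}$ words and $|G|^b$ choices of $z_1,\dots,z_b$. Thus $|\mathcal V_b|\le\exp(8b\ell^2+\ell+b\ell)\le e^{b\kappa}$.

Let $K$ be symmetric, and let $b\in\mathcal B$ satisfy $b\ge|K^2|/|K|$. We claim that some word of length at most $8b\ell$ satisfies
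$$K\subset V_w\subset K^3.\tag{2}$$
The case $K=G$ of this claim shows that no $\mathcal V_b$ is empty.

Consider the unit vector
$$\xi=\frac1{\sqrt2}\Big(\frac{\mathbf 1_{K^2}}{\sqrt{|K^2|}},\frac{\mathbf 1_K}{\sqrt{|K|}}\Big),\qquad\text{for which}\qquad \xi^\top\Pi_x\xi=\frac{|K^2\cap xK|}{\sqrt{|K|\,|K^2|}}.$$
The last quantity is at least $2\eta$ for $x\in K$, and is zero for $x\notin K^3$.

Start from the empty word. While (2) fails, append either a letter $(x,1)$ with $x\in K\setminus V_w$, or a letter $(x,-1)$ with $x\in V_w\setminus K^3$. In both cases the increment $Y$ of $H_w$ satisfies
$$\xi^\top Y\xi\ge\eta,\qquad\operatorname{tr}(D_wY)\le0.$$
The spectrum of $Y$ lies in an interval of length $2$. The diagonal of $D_w$ in an orthonormal eigenbasis of $Y$ is a probability vector, so Hoeffding's lemma gives $\operatorname{tr}(D_we^{\eta Y})\le e^{\eta^2/2}$. By the Golden–Thompson inequality (Appendix A),
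$$\operatorname{tr}e^{\eta(H_w+Y)}\le\operatorname{tr}\big(e^{\eta H_w}e^{\eta Y}\big)\le e^{\eta^2/2}\operatorname{tr}e^{\eta H_w}.$$
After $t$ letters, therefore,
$$e^{t\eta^2}\le e^{\eta\,\xi^\top H_w\xi}\le\operatorname{tr}e^{\eta H_w}\le2|G|\,e^{t\eta^2/2}.$$
Hence $t\le2\ell/\eta^2=8b\ell$. The process stops within this many steps, which proves the claim.

Now take the smallest $b\in\mathcal B$ with $b\ge|K^2|/|K|$, so that $|K^2|\le b|K|\le2|K^2|$. For any $E\subset G$ and $z$ uniform in $K^2$,
$$\mathbb E|zK\cap E|\le|K|\,|E|/|K^2|.$$
So whenever $|E|\le|K^2|/2$, some translate $zK$ with $z\in K^2$ has at least $|K|/2$ points outside $E$. Choosing greedily, we find $z_1,\dots,z_b\in K^2$ with
$$|\{z_1,\dots,z_b\}K|\ge|K^2|/2\ge b|K|/4.$$
By (2), the set $V=\{z_1,\dots,z_b\}V_w$ has both required properties. ∎

The output of Shrink is small regardless of what the samples contain.

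**Lemma 3.2.** *Shrink outputs at most $4u$ points. Consequently, $|U_i|\le\Lambda u_i$ for all $i$ in every pass.*

*Proof.* Since $\sum_y|P\cap yV|=|P|\,|V|$, we have $|B|\le2|P|/\lambda\le2u$.

If $W$ is empty, so is the output. Otherwise, each $h\in W$ sends at least $\tau$ of the first $2\tau$ entries of $R_1$ into $B$. Each entry is sent into $B$ by exactly $|B|$ elements of $G$. Thus $\tau|W|\le2\tau|B|$.

At most $\tau|W|\le2\tau|B|$ votes fall outside $B$, so at most $|B|$ output points lie outside $B$. The output therefore has size at most $2|B|\le4u$.

Finally, $|U_0|\le u_0$, and each other $U_i$ is a union of at most $J(J+2)$ outputs with target size $u_i$. ∎

The third lemma shows that the output contains an entire level set. It allows a slightly inaccurate ranking, for use in Section 4.

**Lemma 3.3.** *Let $r>0$. Fix a ranking compatible with a function $g$ such that $\|g-f\|_\infty\le r/7$. Suppose that*
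$$X_{10r}\subset U,\qquad u\ge2|X_{10r}|,\qquad n\,v(r)\ge96\kappa|U|.$$
*Then there is $b\in\mathcal B$ for which Shrink, run on three independent samples, outputs a superset of $X_r$ with probability at least $1-5e^{-\kappa}$.*

*Proof.* Let $K$ be $r$-small with $|K|=v(r)$. Take $b$ and $V^\star\subset K^5$ from Lemma 3.1. Then
$$\lambda|K|\ge96\kappa,\qquad\lambda|K^5|\ge\lambda|V^\star|\ge24b\kappa=4\tau.$$
For $s\ge0$, the set $\{g\ge f^\star-s-r/7\}$ is an initial segment lying between $X_s$ and $X_{s+2r/7}$. So there are initial segments $A_1,A_2,A_3$ with
$$X_{2r}\subset A_1\subset X_{16r/7},\qquad X_{32r/7}\subset A_2\subset X_{34r/7},\qquad X_{68r/7}\subset A_3\subset X_{10r}.$$
By (1),
$$X_rK^5\subset A_1,\qquad A_1K^5\subset A_2,\qquad A_2K^5\subset A_3\subset U.$$
The entries of a sample that lie in $A_i$ form a prefix of that sample. The number of entries in a fixed set $E\subset U$ is binomial with mean $\lambda|E|$. We apply the tail bounds of Appendix A five times.

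**(i)** Since $|A_3|\ge|K|$, we have $|R_3\cap A_3|\le2\lambda|A_3|\le\lambda u$, except with probability $e^{-32\kappa}$. Then $P$ includes all entries of $R_3$ in $A_3$.

**(ii)** For $y\in A_2$ we have $yV^\star\subset A_3$. Except with probability $|G|e^{-3\kappa}$, all these $y$ satisfy $|R_3\cap yV^\star|\ge\lambda|V^\star|/2$. With (i), this gives $A_2\subset\Phi(V^\star)$. By the choice of $B$, all entries of $R_2$ in $A_2$ then lie in $B$.

**(iii)** Given $R_3$, the sets $A_2\setminus\Phi(V)$, $V\in\mathcal V_b$, are fixed. The probability that $R_2$ misses one of them that has more than $2b\kappa/\lambda$ points is at most $e^{b\kappa}e^{-2b\kappa}\le e^{-\kappa}$. Outside this event, (ii) yields
$$\lambda|A_2\setminus B|\le2b\kappa=\tau/3.$$

**(iv)** Condition on samples $R_2,R_3$ for which this inequality holds. This fixes $B$. For $h\in K^5$, the set $\{p\in A_1:ph\notin B\}$ has at most $|A_2\setminus B|$ points. Except with probability $|G|e^{-2\kappa}$, each of these sets receives at most $\tau$ entries of $R_1$. Then, for every $h\in K^5$, the prefix $Q_h$ includes all entries of $R_1$ in $A_1$.

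**(v)** For $y\in X_r$ we have $yK^5\subset A_1$. Except with probability $|G|e^{-3\kappa}$, all these $y$ satisfy $|R_1\cap yK^5|\ge\lambda|K^5|/2\ge2\tau$.

Since $|G|\le e^\kappa$, the five exceptional probabilities sum to at most $5e^{-\kappa}$. Suppose that none of the exceptional events occurs.

As $X_r$ is nonempty, (v) gives $|R_1\cap A_1|\ge2\tau$, and then (iv) gives $K^5\subset W$. Fix $y\in X_r$. For each entry $p$ of $R_1$ in $yK^5$, the element $h=p^{-1}y$ belongs to $K^5$, and $p$ belongs to $Q_h$. Each such entry therefore yields a vote for $y$. By (v), $y$ is in the output. ∎

### 3.2 Upper bounds

We begin with a bound that involves no assumption on $f$.

**Theorem 3.4.** *For every $f\colon G\to\mathbb R$ and every $\varepsilon\ge0$, Algorithm 2, run with any ranking compatible with $f$, satisfies*
$$\mathbb E[T_\varepsilon]\le c\,\ell^5\,\Gamma(f,\varepsilon).$$

*Proof.* Write $\Gamma=\Gamma(f,\varepsilon)$ and $n_0=768\Lambda\kappa\Gamma$. We show that a pass with $n\ge n_0$ queries a point of $X_\varepsilon$ with probability at least $3/4$.

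If $|G|\le2|X_\varepsilon|$, the samples from $U_0$ suffice. Otherwise, let $s>\varepsilon$ be the smallest number with $|X_s|>2|X_\varepsilon|$. Whenever $100r\ge s$,
$$|X_{100r}|\le2|X_{(\varepsilon,100r]}|\le2\Gamma v(r).\tag{3}$$
Let $i(r)$ be the largest $i\in\{0,\dots,J\}$ with $u_i\ge2|X_r|$. Since the $u_i$ halve and $u_J<4$, we have $u_{i(r)}<4|X_r|$. Lemma 3.2 gives
$$|U_{i(r)}|\le4\Lambda|X_r|.\tag{4}$$

Consider the scales $r=10^{k-2}s$ for integers $k\ge0$. We establish, by descending induction on $k$, the inclusion
$$X_r\subset U_{i(10r)}.\tag{5}$$
It holds for large $r$, because then $i(10r)=0$. Suppose that it holds at scale $10r$, and put $j=i(100r)$, so that $X_{10r}\subset U_j$.

If $i(10r)=j$, then (5) is immediate. Otherwise $i(10r)>j$. By (3) and (4),
$$n\,v(r)\ge768\Lambda\kappa\Gamma v(r)\ge96\kappa|U_j|.$$
Apply Lemma 3.3 with $U=U_j$ and $u=u_{i(10r)}$, conditionally on everything preceding the samples from $U_j$. It gives (5), except with probability $5e^{-\kappa}$.

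The indices $i(r)$ are deterministic, and the second case occurs at most $J$ times. Hence (5) holds at $r=s/100$, except with probability $5Je^{-\kappa}$.

On this event, the set $E=X_{\min\{\varepsilon,s/100\}}$ is contained in both $X_\varepsilon$ and $U_{i(s/10)}$. There are two cases.

- If $\varepsilon\le s/100$, the minimality of $s$ gives $|X_{s/10}|\le2|E|$.
- If $\varepsilon>s/100$, then (3) and (1) give $|X_{s/10}|\le|X_s|\le2\Gamma v(s/100)\le2\Gamma|E|$.

By (4), $E$ fills at least a fraction $1/(8\Lambda\Gamma)$ of $U_{i(s/10)}$. The samples from that region miss it with probability at most $e^{-\kappa}$. The pass thus fails with probability at most $(5J+1)e^{-\kappa}\le1/4$.

Let $n_1\le2n_0$ be the first power of two that is at least $n_0$. Passes are independent, so the pass of size $2^kn_1$ is needed with probability at most $4^{-k}$. The total cost through that pass is at most $6(J+1)2^kn_1$. Summing over $k\ge0$ gives
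$$\mathbb E[T_\varepsilon]\le24(J+1)n_0\le c\,\ell^5\Gamma.\qquad∎$$

Our main result follows by comparing $\Gamma$ with packing numbers.

**Theorem 3.5.** *For every $f\colon G\to\mathbb R$, every $\rho$ satisfying Assumption 1.1 and every $\varepsilon\in(0,\varepsilon_0)$, Algorithm 2 satisfies*
$$\mathbb E[T_\varepsilon]\le c\,\ln^5(2|G|)\,\big(1+\min\{S_{500},\Psi_{500}\}\big).$$

*Proof.* Let $K$ be the closed ball of radius $r/5$ around the identity. By invariance and the triangle inequality, $K$ is symmetric and $\rho(x,xh)\le r$ for all $x\in G$ and $h\in K^5$. So $K$ is $r$-small, and $v(r)\ge\beta(r/5)$. This proves $\Gamma\le1+\Psi_{500}$.

The set $X_{(\varepsilon,r]}$ meets only layers $X_{(\varepsilon_k,\varepsilon_{k-1}]}$ with $\varepsilon_k<r$. The balls of radius $\varepsilon_k/500$ around a maximal packing of such a layer cover it. Therefore
$$\frac{|X_{(\varepsilon,r]}|}{v(r/100)}\le\frac{|X_{(\varepsilon,r]}|}{\beta(r/500)}\le\sum_{k:\,\varepsilon_k<r}\mathcal N\Big(X_{(\varepsilon_k,\varepsilon_{k-1}]},\frac{\varepsilon_k}{500}\Big).\tag{6}$$
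Thus $\Gamma\le1+S_{500}$, and Theorem 3.4 applies. ∎

A ranking compatible with $f$ is compatible with $\varphi\circ f$ for every nondecreasing $\varphi$. The same algorithm therefore satisfies both theorems for all these functions. For instance, passing from $\Delta$ to $\sqrt\Delta$ covers Assumption 1.1 with $\rho^2$ in place of $\rho$.

As a discrete example, suppose that the superlevel sets of $f$ are cosets $x^\star H_j$ of an unknown chain of subgroups, each of index at most $q$ in the preceding one. Reparametrize so that successive positive gaps have ratio $200$. If $X_r=x^\star H_j$, then $H_j$ is $r$-small, so $\Gamma(f,0)\le1+q$. An exact maximizer is found after $O(q\ell^5)$ queries in expectation.

### 3.3 Optimality

**Learners who know the metric.** The next proposition compares Algorithm 2 with learners who know both the metric and bounds on the sizes of all level sets. The proof uses a standard perturbation argument, as in [3, 23].

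**Proposition 3.6.** *Let $f$ be $\rho$-Lipschitz and let $\varepsilon>0$. Let $\mathcal F$ be the class of $2\rho$-Lipschitz functions that have at most $2|X_t|$ points of gap at most $t$, for every $t\ge0$. Then:*

1. *Algorithm 2 has $\mathbb E[T_\varepsilon]\le c\,\ell^5\Psi_{1000}$ on every member of $\mathcal F$.*
2. *Every randomized algorithm, even one that knows $f$ and $\rho$ and observes values, has $\mathbb E[T_\varepsilon]\ge\Psi_{1/3}/2$ on some member of $\mathcal F$.*

*Proof.* The first statement is Theorem 3.5 applied with $2\rho$, together with $\Psi_{1000}\ge1$.

For the second, choose $r\ge\varepsilon$ with $|X_r|/\beta(3r)=\Psi_{1/3}$. For $z\in X_r$, put
$$g_z=\max\{f,\ f^\star+2r-2\rho(\cdot,z)\}.$$
This function is $2\rho$-Lipschitz. Its points of gap at most $t$ lie in $X_t$ or in the ball of radius $t/2$ around $z$. Since $\beta(t/2)\le|X_t|$, we have $g_z\in\mathcal F$.

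If $g_z(x)\neq f(x)$, then $2\rho(x,z)<2r+\Delta(x)\le3r+\rho(x,z)$, so $\rho(x,z)<3r$. This applies in particular to every $\varepsilon$-optimal point of $g_z$. The runs on $f$ and on $g_z$ agree until a query falls within distance $3r$ of $z$. For uniform $z\in X_r$, this happens within $t$ queries with probability at most $t/\Psi_{1/3}$. Hence
$$\mathbb E[T_\varepsilon]\ge\sum_{t\ge0}\big(1-t/\Psi_{1/3}\big)_+\ge\Psi_{1/3}/2.\qquad∎$$

**The constant in the radii.** One cannot replace $\Psi_{500}$ by $\Psi_2$ in Theorem 3.5. Take $G=(\mathbb Z/2\mathbb Z)^{2p}$ and $\varepsilon=1/2$. Draw $f$ uniformly among the functions with one value $0$, exactly $2^p-1$ values $-1$, and all other values $-2$.

The function $\rho(x,y)=\Delta(x^\star+x+y)$ is an invariant metric, because it is symmetric and its values off the diagonal lie in $\{1,2\}$. Moreover, $f=-\rho(\cdot,x^\star)$ is $\rho$-Lipschitz, and $\Psi_2=\sqrt{|G|}$. But the values of $f$ are exchangeable, so every algorithm that is not told $\rho$ needs at least $|G|/2$ queries on average.

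**Invariance.** Some restriction on $\rho$ is necessary. For the non-invariant pseudo-metric $|f(x)-f(y)|$, every function has $S_{500}=O(m)$. This includes the indicator of an unknown point, which takes order $|G|$ queries to maximize.

### 3.4 Continuous domains

Because $|G|$ enters only through its logarithm, we can work on a very fine grid. In this section $X_r$ and $S_L$ refer to the continuous domain.

**Corollary 3.7.** *Let $f\colon(\mathbb R/\mathbb Z)^d\to\mathbb R$ attain its maximum and be $\rho$-Lipschitz for some translation-invariant pseudo-metric $\rho$. Let $M\ge2$ be such that the grid $G=(M^{-1}\mathbb Z/\mathbb Z)^d$ contains an $(\varepsilon/2)$-optimal point. Then Algorithm 2, run on $G$, satisfies*
$$\mathbb E[T_\varepsilon]\le c\,(d\ln M)^5\,(1+S_{1000}).$$

*Proof.* Let $\zeta=f^\star-\max_Gf\le\varepsilon/2$. Apply Theorem 3.4 to $f|_G$ at accuracy $\varepsilon-\zeta$. For $r>\varepsilon-\zeta$, the set counted in $\Gamma$ lies in $G\cap X_{(\varepsilon,2r]}$, so it meets only layers with $\varepsilon_k<2r$.

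The grid points of such a layer are covered by at most $\mathcal N(X_{(\varepsilon_k,\varepsilon_{k-1}]},\varepsilon_k/1000)$ balls of radius $r/500$ centered in $G$. Each of these balls has at most $v(r/100)$ grid points. Hence $\Gamma\le1+S_{1000}$. ∎

If a suitable $M$ is unknown, one can interleave the runs with $M=2^j$, giving run $j$ a share of the queries proportional to $j^{-2}$. This costs a further factor $O(\ln^2M)$, where $M$ is the first suitable power of two.

**Domains with a boundary.** Let $f$ be $\rho$-Lipschitz on a compact set $\mathcal X\subset(0,1)^d$, where $\rho$ is translation-invariant and has convex balls. Suppose that $\Delta\ge r_0>\varepsilon$ on $\partial\mathcal X$. Define $\bar f=\max\{f,f^\star-r_0\}$ on $\mathcal X$, and $\bar f=f^\star-r_0$ elsewhere.

Any segment that leaves $\mathcal X$ crosses $\partial\mathcal X$, so $\bar f$ is $\rho$-Lipschitz on $\mathbb R^d$. Its periodization $\sup_{k\in\mathbb Z^d}\bar f(\cdot+k)$ is then Lipschitz for the quotient pseudo-metric, which is at most $\rho$. Ranking by $f$, with points outside $\mathcal X$ placed last and never evaluated, is compatible with $\bar f$.

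The nonempty layers of $\bar f$ are layers of $f$, except for the one containing the gap $r_0$. So Corollary 3.7 holds with $\mathcal N([0,1]^d,r_0/2000)$ added to $S_{1000}$, a term that does not depend on $\varepsilon$. For a norm, $S_{1000}\le2001^dS_1$. Up to these losses, we recover the bound of [6] without knowing either the Lipschitz constant or the norm.

**An exponential gain.** On the circle, let
$$f(x)=-\max_{i\le q}\operatorname{dist}\big(a_i(x-x^\star),\mathbb Z\big),$$
where $a_1,\dots,a_q$ are unknown positive integers with maximum $a$. Take $\varepsilon_0=1/2$ and $\varepsilon<1/4$.

For the usual distance, the Lipschitz constant is $a$, and $\Delta\ge1/4$ on at least half of the circle. The bound $S_1$ is therefore at least $a/2$. Partitions into intervals face the same difficulty, since no interval longer than $1/a$ fits in $X_r$ when $r<1/2$. Uniform random search needs at least $1/(2\varepsilon)$ queries on average.

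Now take $\rho(x,y)=\max_i\operatorname{dist}(a_i(x-y),\mathbb Z)$, whose balls are unions of many short intervals. The map $x\mapsto(a_i(x-x^\star))_{i\le q}$ sends layer $k$ into a cube of side $4\varepsilon_k$, so $S_{1000}\le4001^qm$. With $M=\lceil a/\varepsilon\rceil$, Algorithm 2 needs only $c^q\ln^6(a/\varepsilon)$ queries in expectation.

## 4. Robustness

We return to a finite group. Each query at $x$ now returns $f(x)$ plus independent, centered, $\sigma$-sub-Gaussian noise. The learner knows neither $\rho$ nor $\sigma$.

### 4.1 The algorithm with repeated evaluations

Let $n$ be a power of two and put $q=1+\log_2n$. Following an idea of Bartlett et al. [4], we try every trade-off between the number of points and the accuracy of their evaluation.

> **Algorithm 3.** Perform one pass of Algorithm 2, with the following treatment of each nonempty region $U_j$. For each $t\in\{1,2,4,\dots,n\}$:
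>
> - draw three independent lists of $n/t$ uniform points of $U_j$;
> - average $t$ fresh evaluations at each distinct point drawn, and sort the lists by these averages;
> - run Shrink for all $i>j$ and $b\in\mathcal B$, adding the outputs to $U_i$;
> - keep the first entry of $R_1$ as a candidate.
>
> Finally, average $n$ fresh evaluations at each distinct candidate and recommend the best one.

The algorithm makes at most $4nq(J+1)$ queries.

### 4.2 Upper bounds

For $\varepsilon>0$, define
$$\Gamma_\sigma=1+\frac{\sigma^2}{\varepsilon^2}+\sup_{r>\varepsilon}\Big(1+\frac{\sigma^2}{r^2}\Big)\frac{|X_{(\varepsilon,r]}|}{v(r/100)}.$$

**Theorem 4.1.** *If $n\ge c\,q\,\ell^6\,\Gamma_\sigma$, then Algorithm 3 recommends a $2\varepsilon$-optimal point with probability at least $1-|G|^{-10}$. Moreover, for every $\rho$ satisfying Assumption 1.1,*
$$\Gamma_\sigma\le1+\frac{\sigma^2}{\varepsilon^2}+\sum_{k=1}^m\Big(1+\frac{\sigma^2}{\varepsilon_k^2}\Big)\,\mathcal N\Big(X_{(\varepsilon_k,\varepsilon_{k-1}]},\frac{\varepsilon_k}{500}\Big).$$

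The proof is in Appendix B. Such weighted sums are the usual measure of complexity for noisy optimization when the metric is known [11, 23].

## 5. Related Works

**Known metric.** Bounds in terms of layers of suboptimal points go back to the work of Kleinberg, Slivkins and Upfal [11] on bandits. Bouttier et al. [6] established them for the Piyavskii–Shubert algorithm, with and without error certificates. Bachoc et al. [3] proved a nearly matching lower bound for certified algorithms. Zhao [23] removed its logarithmic loss and treated noise. Our algorithm gives no certificate, and none is possible without prior information on the smoothness [6].

**Unknown smoothness in a given geometry.** DIRECT [10] and AdaLIPO [13] do not need the Lipschitz constant. SOO [14], POO [8], and SequOOL and StroquOOL [4] adapt further, and Slivkins [19] handles a metric implicit in a given tree. The guarantees in [4, 8, 14, 19] are relative to a hierarchy supplied in advance. Those in [4, 8, 14] require smoothness only around a maximizer, have smaller logarithmic factors than ours, and come from efficient algorithms. Theorem 3.5 removes the dependence on a supplied geometry.

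**Learning the geometry.** The closest works we know are those of Qian and Yu [16], who combine SOO with random embeddings, and Sunkara and Tripathy [20], who learn a partition for multi-index functions. Both exploit a hidden linear subspace. We know of no earlier algorithm that competes with all invariant metrics, even on the circle.

**Sampling from level sets.** Pure adaptive search [22] assumes that one can sample uniformly from superlevel sets. Malherbe and Vayatis [12] and Hashimoto et al. [9] learn such sets from a prescribed class of rankings or classifiers. In our setting, Lemma 3.1 supplies the class from the group structure alone, and the repair step prevents learning errors from discarding the maximizer.

**Tools.** The function $x\mapsto|K^2\cap xK|/|K|$ is a classical cutoff in harmonic analysis [17]. The potential argument in Lemma 3.1 is that of matrix exponentiated updates [21], used as in the mistake bound of Aaronson et al. [1]. For abelian groups, Alon and Pham [2] construct small families of sets, one of which lies inside any given small sumset. Lemma 3.1 is a statement of this kind for five-fold products in arbitrary finite groups. Step (iii) of Lemma 3.3 is the Occam argument of Blumer et al. [5].

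## Appendix A. Standard inequalities

**Binomial tails.** If $Z$ is binomial with mean $\mu$, then
$$\mathbb P(Z=0)\le e^{-\mu},\qquad\mathbb P(Z\le\mu/2)\le e^{-\mu/8},\qquad\mathbb P(Z\ge2\mu)\le e^{-\mu/3}.$$
If $\mu\le\tau/3$, then also $\mathbb P(Z\ge\tau)\le e^{(e-1)\mu-\tau}\le e^{-\tau/3}$.

**Hoeffding's lemma.** If $Z$ takes values in an interval of length $2$, then $\mathbb E e^{\eta Z}\le e^{\eta\mathbb EZ+\eta^2/2}$.

**Golden–Thompson inequality.** For real symmetric matrices $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Sub-Gaussian averages.** The average of $t$ independent, centered, $\sigma$-sub-Gaussian variables exceeds $a$ in absolute value with probability at most $2e^{-ta^2/(2\sigma^2)}$.

## Appendix B. Missing proof of Section 4.2

*Proof of Theorem 4.1.* The bound on $\Gamma_\sigma$ follows from (6), whose terms all have $\varepsilon_k<r$.

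For each pair $(j,t)$, and for the final selection, generate in advance an independent table containing an average for every point of $G$. The algorithm reads only the entries it needs, so its law is unchanged. Each table defines a ranking that is independent of the points drawn for it.

Let $t(r)$ be the smallest power of two that is at least $1+196\kappa\sigma^2/r^2$. A table based on at least $t(r)$ evaluations per point is uniformly within $r/7$ of $f$, except with probability $2|G|e^{-2\kappa}\le2e^{-\kappa}$.

Define $s$ and $i(r)$ as in the proof of Theorem 3.4. Each region now receives $q$ times as many outputs, so (4) holds with $q\Lambda$ in place of $\Lambda$. We have
$$t(r)\le4\cdot10^6\,\kappa\Big(1+\frac{\sigma^2}{(100r)^2}\Big).$$
For $c$ large enough, the hypothesis on $n$ and the first inequality in (3) therefore give
$$\frac n{t(\varepsilon)}\ge8q\Lambda\kappa,\qquad\qquad\frac n{t(r)}\ge384\,q\Lambda\kappa\,\frac{|X_{100r}|}{v(r)}\quad\text{whenever }100r\ge s.\tag{7}$$
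In particular, all these values of $t$ are among those the algorithm tries.

Suppose first that $|G|>2|X_\varepsilon|$. In the induction step for (5) at scale $r$, use the samples with $t=t(r)$ and condition on their table. When that table is accurate, (7) verifies the sample-size hypothesis of Lemma 3.3. Thus (5) holds at $r=s/100$, except with probability $7Je^{-\kappa}$. Put $U=U_{i(s/10)}$ and $E=X_{\min\{\varepsilon,s/100\}}\subset U$. If instead $|G|\le2|X_\varepsilon|$, put $U=G$ and $E=X_\varepsilon$.

As before, one of the following holds:

- $|U|/|E|\le8q\Lambda$;
- $\varepsilon>s/100$, so that $t(\varepsilon)\le t(s/100)$, and $|U|/|E|\le4q\Lambda|X_s|/v(s/100)$.

In both cases, (7) gives $n|E|/(t(\varepsilon)|U|)\ge\kappa$. The list $R_1$ drawn from $U$ with $t=t(\varepsilon)$ therefore meets $E\subset X_\varepsilon$, except with probability $e^{-\kappa}$.

Its table and the final table are both within $\varepsilon/7$ of $f$, except with probability $4e^{-\kappa}$. The corresponding candidate then has gap at most $\varepsilon+2\varepsilon/7$, and the recommendation has gap at most $\varepsilon+4\varepsilon/7<2\varepsilon$.

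The total failure probability is at most $7(J+1)e^{-\kappa}$. Since $\kappa\ge13\ln(2|G|)$, this is at most $|G|^{-10}$. ∎
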